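# An Exponential Lower Bound for the Scaled Projection and Contraction Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled form of He's projection and contraction method for monotone linear complementarity problems contains two positive diagonal matrices: a scaling $G_k$, which may change at every iteration, and a fixed metric $Q$. Their best choice was left open in 1992. For every $n$ we construct a strictly convex quadratic program in $14n+2$ nonnegative variables, with integer data of $O(n^2)$ bits each. On it the method with $Q=I$, started at the origin, retains 99% of its initial distance to the solution for $2^n$ iterations, however the $G_k$ are chosen. A nonsymmetric variant also covers the step size introduced by He in 1994. For problems with box constraints, we obtain a skew-symmetric matrix of order $O(n^4)$ for which every fixed $Q$ is subject to the same bound, for a constant vector and a box that depend on $Q$.

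**Key Words.** Projection and contraction method, Diagonal scaling, Linear complementarity problem, Convex quadratic programming, Lower bound.

## 1. Introduction

Let $M$ be a positive semidefinite $l\times l$ matrix, possibly nonsymmetric, let $q\in R^l$, and let $\Omega=\{u\in R^l \mid 0\le u_i\le h_i\}$, where $0<h_i\le\infty$. We consider the projection equation

$$u=P_\Omega[u-(Mu+q)]. \tag{1}$$

When all $h_i=\infty$, this is the linear complementarity problem

$$\text{(LCP)}\qquad u\ge0,\qquad Mu+q\ge0,\qquad u^T(Mu+q)=0. \tag{2}$$

For symmetric $M$, problem (2) amounts to minimizing $\frac12u^TMu+q^Tu$ subject to $u\ge0$.

Interior point methods solve (2) in polynomial time [10]. The projection and contraction method of He [7] has much cheaper iterations. Methods of this family converge linearly, with a factor that depends on the data [8], [18], and they satisfy $O(1/k)$ estimates [2], [3]. Neither kind of bound is polynomial in the length of the input.

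Section 7 of [7] introduces a diagonal scaling $G_k$, which may vary with the iteration, and a fixed diagonal metric $Q$. It leaves the best choice of both as a research problem. A large gain is conceivable, since repeated diagonal rescaling makes certain other projection algorithms polynomial [4], [14].

We show that no choice of the $G_k$ does so here, even one made with knowledge of the solution and with unlimited lookahead. Both of our results allow arbitrary relaxation factors in $[0,2]$.

- For $Q=I$, there is a problem (2) of order $14n+2$, with $M$ symmetric positive definite and entries of $O(n^2)$ bits, on which no sequence $\{G_k\}$ removes more than 1% of the distance from the origin to the solution in $2^n$ iterations. With a nonsymmetric $M$, the method may also use the step size of [8] at any iteration (Theorem 2).
- For box constraints, as in the experiments of [7], no fixed $Q$ chosen from $M$ alone avoids such behavior. Here $M$ is skew-symmetric of order $O(n^4)$, and $q$ and $h$ are chosen after $Q$ (Theorem 3).

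Section 2 describes the method. Section 3 studies a network of threshold gates in which every stage doubles the work, and Section 4 converts the network into a matrix. The main theorem is proved in Section 5 and compared with earlier work in Section 6. Section 7 treats the metric $Q$.

We write $\|u\|_Q^2=u^TQu$, and $Q_i$ for the diagonal entries of $Q$. The vector of ones is $\mathbf 1$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2. The Scaled Method and Its Step Sizes

For $u\in\Omega$ and a positive diagonal matrix $G$, put

$$w=Mu+q,\qquad v=P_\Omega[u-G^{-1}w],\qquad e=u-v,$$

$$\varphi=e^Tw,\qquad g=M^Te+w.$$

Whatever $G$ is, we have $v\in\Omega$ and

$$e_i>0\ \Rightarrow\ w_i>0,\qquad e_i<0\ \Rightarrow\ w_i<0. \tag{3}$$

Let $g_B$ arise from $g$ by setting $g_i$ to zero if $u_i=0$ and $g_i\ge0$, or if $u_i=h_i$ and $g_i\le0$. The next iterate is

$$u^+=P_\Omega[u-\rho Q^{-1}g_B]=P_\Omega[u-\rho Q^{-1}g]. \tag{4}$$

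We allow two types of step:

$$\begin{array}{llll}\text{type 1:}& z=u,& d=g_B,&\psi=\varphi;\\ \text{type 2:}& z=v,& d=(G+M^T)e,&\psi=e^TGe.\end{array}$$

In either case $\rho$ may be any number satisfying

$$\rho\ge0,\qquad \rho\,\|d\|_{Q^{-1}}^2\le2\psi. \tag{5}$$

Type 1 with $\rho=\psi/\|d\|^2_{Q^{-1}}$ is the method of [7, Section 7]. Type 2 is the scaled form of the step size of [8], which is combined with the direction $g$ in later projection and contraction methods (see [2], [3]).

A *run* is a sequence $\{u^{(k)}\}$ generated by (4) and (5). The metric $Q$ is fixed, while $G$, $\rho$, and the type are chosen freely at each step.

The vector $\nu=g-d$ equals $g-g_B$ for type 1 and $w-Ge$ for type 2. In both cases the definitions give

$$g_i>d_i\ \Rightarrow\ z_i=0,\qquad g_i<d_i\ \Rightarrow\ z_i=h_i. \tag{6}$$

Hence $\nu^T(u'-z)\ge0$ for every $u'\in\Omega$, and $\psi=\varphi-\nu^T(u-z)\le\varphi$.

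The next lemma is the usual contraction estimate. We prove it in the generality needed here.

**Lemma 1.** *Let $u^*$ solve* (1). *Every step of a run satisfies*

$$\rho\,\|d\|_{Q^{-1}}\le2\|u^{(0)}-u^*\|_Q.$$

*Proof.* First,

$$(u-u^*)^Tg=\varphi+(v-u^*)^T(Mu^*+q)+(u-u^*)^TM(u-u^*)\ge\varphi.$$

Take any $\rho\ge0$ in (4) and put $\Delta=u-u^+$. Since $\nu^T\Delta\le\nu^T(u-z)=\varphi-\psi$, we obtain $g^T(u^+-u^*)\ge\psi-d^T\Delta$. The map $P_\Omega$ is also the projection in the norm $\|\cdot\|_Q$. Therefore

$$\begin{aligned}\|u-u^*\|_Q^2-\|u^+-u^*\|_Q^2&\ge\|\Delta\|_Q^2+2\rho\, g^T(u^+-u^*)\\&\ge2\rho\psi-\rho^2\|d\|_{Q^{-1}}^2.\end{aligned}$$

Thus the distance to $u^*$ does not increase under (5). If $d\ne0$, the choice $\rho=\psi/\|d\|^2_{Q^{-1}}$ also shows that $\psi\le\|d\|_{Q^{-1}}\|u-u^*\|_Q$. Together with (5), this gives the assertion. □

We shall use the following invariance. Let $T$ be a positive diagonal matrix and let $\alpha>0$. The substitution $u=T\hat u$ maps the runs for the data $(M,q,\Omega,Q)$ onto the runs for

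$$(\alpha TMT,\ \alpha Tq,\ T^{-1}\Omega,\ TQT), \tag{7}$$

and it preserves the type of each step. Indeed, $G,g,d,\psi,\rho$ become $\alpha TGT$, $\alpha Tg$, $\alpha Td$, $\alpha\psi$, $\rho/\alpha$.

## 3. A Network of Threshold Gates

Fix $n\ge1$ and $\sigma\in\{1,-1\}$. The sign $\sigma=1$ will lead to a symmetric matrix. Put

$$N=7n,\qquad \beta=\frac{1-\sigma}2,\qquad \delta=2^{-12},\qquad \eta=2^{-n}\delta.$$

The network has gates $0,1,\dots,N$. For $1\le s\le n$, the gates $7s-6,\dots,7s$ form *stage* $s$. Gate $i$ has an affine function $t_i$ of the preceding gates. It should be thought of as moving toward 1 when $t_i>0$ and toward 0 when $t_i<0$.

Let $t_0=t_1=1$. If $i\ge2$ is not the first gate of a stage, let

$$t_i(\xi)=6\xi_{i-1}-4. \tag{8}$$

If $i$ is the first gate of stage $s+1$, denote the coordinates of $\xi$ in stage $s$ by $\xi_{(1)},\dots,\xi_{(7)}$, and let

$$t_i(\xi)=16S_3(\xi)-200S_6(\xi)+600\xi_{(7)}-2, \tag{9}$$

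where

$$S_r(\xi)=\xi_{(r-1)}+\beta\,(\xi_{(r-2)}+\xi_{(r)}).$$

As a front of ones passes through a stage, the function (9) takes the signs $-,+,-,+$. Switching a stage on once will therefore switch the next stage on twice.

Write $t(\xi)=C\xi+b$. The matrix $C$ is strictly lower triangular. Its absolute row sums are at most 1248, its absolute column sums are at most 600, and $\|b\|_\infty\le4$. Moreover,

$$t_i(0)\le-2,\qquad t_i(\mathbf 1)\ge2\qquad(i\ge2). \tag{10}$$

Consider a sequence $x^{(k)}\in[0,1]^{N+1}$ with $x^{(0)}=0$. Step $k$ *raises* gate $j$ if $x_j^{(k+1)}>x_j^{(k)}+\eta$.

**Definition.** The sequence is a *trajectory* if every step $k$ that raises some gate has the following property. Write $x=x^{(k)}$. There is a vector $\bar x\in[0,1]^{N+1}$ such that, with $y=x+\sigma(x-\bar x)$ and with one of the choices $\zeta=x$ or $\zeta=y$:

- **(a)** Every raised gate $j$ has $t_j(y)>-1$.
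- **(b)** For every gate $i$, $t_i(x)\le-1$ implies $\bar x_i\le x_i+\delta$, and $t_i(x)\ge1$ implies $\bar x_i\ge x_i-\delta$.
- **(c)** If $j$ is raised and $i>j$, then $t_i(y)\ge1$ implies $|\zeta_i-1|\le\delta$, and $t_i(y)\le-1$ implies $|\zeta_i|\le\delta$ and $x_i^{(k+1)}=0$.

In the applications $\bar x$ represents the point $v$, which carries the influence of $G$. Condition (c) says that a gate can be raised only when all later gates have settled. Gates may decrease at any time.

For either value of $\sigma$, condition (b) gives

$$\begin{aligned}t_i(x)\le-1,\ x_i\le\delta\ &\Rightarrow\ |y_i|\le2\delta,\\ t_i(x)\ge1,\ x_i\ge1-\delta\ &\Rightarrow\ |y_i-1|\le2\delta.\end{aligned} \tag{11}$$

For $c\in\{0,1\}$, a raising step *drives* gate $i$ to $c$ if $(2c-1)t_i\ge1$ at both $y$ and $\zeta$. It *sets* stage $s$ to $c$ if it raises a gate preceding that stage and drives the first gate of the stage to $c$.

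**Lemma 2.** *Suppose that step $k$ sets stage $s$ to $c$. Then it drives every gate $i$ of stages $s,\dots,n$ to $c$, and $|y_i-c|\le2\delta$ for these gates. If $c=0$, then $x^{(k+1)}$ vanishes on these stages.*

*Proof.* Let $i$ be one of these gates, and suppose that it is driven to $c$. By (c), $|\zeta_i-c|\le\delta$. It follows that $|y_i-c|\le2\delta$, trivially if $\zeta=y$ and by (11) if $\zeta=x$.

If all inputs of a gate $i\ge2$ are within $2\delta$ of $c$ at $y$ and at $\zeta$, then $i$ is driven to $c$. This follows from (10) and $1248\cdot2\delta<1$. Induction on $i$ now proves the first assertion, and the last one follows from (c). □

**Theorem 1.** *Every trajectory satisfies $x_0^{(k)}\le\delta$ for $0\le k\le2^n$.*

*Proof.* We prove the following claim by downward induction on $s$.

*Let $0\le k\le k'<2^n$. If $x^{(k)}$ vanishes on stages $s,\dots,n$ and step $k'$ sets stage $s$ to 1, then*

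$$k'-k\ge L_s:=2^{n-s+2}-2. \tag{12}$$

Number the gates of stage $s$ as $(1),\dots,(7)$, and let $r\in\{3,6\}$. Suppose that $m\in[k,k']$ is a raising step, and that no step in $[k,m)$ raises any of $(r),\dots,(7)$. Since $2^n\eta=\delta$, we have at step $m$

$$x_{(i)}\le\delta\quad(i\ge r),\qquad |y_{(i)}|\le2\delta\quad(i>r). \tag{13}$$

The second bound follows from the first by (8) and (11).

At step $k'$, Lemma 2 gives $y_{(7)}\ge1-2\delta$, so (13) fails there. Hence there is a first step $m_r\ge k$ that raises one of $(r),\dots,(7)$, and

$$k\le m_3\le m_6<k'.$$

We next show that

$$S_r(x)>\tfrac14,\qquad S_r(y)>\tfrac14\qquad\text{at step }m_r. \tag{14}$$

Let $(i+1)$ be a gate raised at this step, with $i\ge r-1$. By (a) and (8), $y_{(i)}>\frac12$.

If $\sigma=1$, then $y=2x-\bar x\le2x$. Thus $x_{(i)}>\frac14$, and (13) forces $i=r-1$. Since $S_r(\xi)=\xi_{(r-1)}$ in this case, (14) holds.

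If $\sigma=-1$, then $y=\bar x\ge0$, and (13) forces $i\in\{r-1,r\}$. Either $x_{(i-1)}>\frac12$, or gate $(i)$ has $t(x)\le-1$. In the latter case (b) gives $x_{(i)}>\frac12-\delta$. Since $S_r$ is now the sum of the coordinates $(r-2),(r-1),(r)$, we again obtain (14).

At step $m_3$ we have $S_6(x)\le3\delta$ by (13). Hence $m_3<m_6$, and $k'-k\ge2$. This proves (12) for $s=n$.

Let $s<n$, and let $\tau$ be the function (9) of the first gate of stage $s+1$. We always have $S_3\le3$ at $x$ and at $y$. By (13) and (14), at both of these points,

$$\tau>4-1200\cdot2\delta-2>1\qquad\text{at step }m_3,$$

$$\tau<48-50+600\cdot2\delta-2<-1\qquad\text{at step }m_6.$$

Thus step $m_3$ sets stage $s+1$ to 1, and step $m_6$ sets it to 0. By Lemma 2, $x^{(m_6+1)}$ vanishes on stages $s+1,\dots,n$, and step $k'$ sets stage $s+1$ to 1. The induction hypothesis therefore applies to the pairs $(k,m_3)$ and $(m_6+1,k')$. Since $m_6+1-m_3\ge2$, we get $k'-k\ge2L_{s+1}+2=L_s$. This proves the claim.

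Finally, $t_1=1$, so a step $k'$ that raises gate 0 sets stage 1 to 1. If $k'<2^n$, then (12) with $k=0$ gives $k'\ge2^{n+1}-2\ge2^n$, a contradiction. Hence none of the first $2^n$ steps raises gate 0, and $x_0^{(k)}\le k\eta\le\delta$ for $k\le2^n$. □

## 4. The Matrix of the Network

Put

$$\varepsilon=2^{-32},\qquad \gamma=\varepsilon^N/4,\qquad K=2^{500n},\qquad E=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^N).$$

For $\mu\in\{0,\frac1{16}\}$ define

$$A=\mu E-EC-\sigma C^TE,$$

$$f(x)=Ax-Eb,\qquad p(x,\bar x)=f(x)+A^T(x-\bar x).$$

The decreasing weights in $E$ make the reaction of a gate on its inputs negligible.

**Lemma 3.**

(i) *The matrices $E^{-1}A$ and $E^{-1}A^T$, and hence $A$ and $A^T$, have $\|\cdot\|_\infty\le2^{11}$.*

(ii) *If $\mu=\frac1{16}$, then $A$ is positive definite. If $\sigma=1$, it is symmetric. If $\sigma=-1$ and $\mu=0$, it is skew-symmetric.*

(iii) *For $x,\bar x\in[0,1]^{N+1}$ and $y=x+\sigma(x-\bar x)$,*

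$$|\varepsilon^{-i}f_i(x)+t_i(x)|\le\tfrac14,\qquad|\varepsilon^{-i}p_i(x,\bar x)+t_i(y)|\le\tfrac14.$$

*Proof.* The matrix $W=E^{-1}C^TE$ satisfies $\|W\|_\infty\le600\varepsilon$. We have

$$E^{-1}A=\mu I-C-\sigma W,\qquad E^{-1}A^T=\mu I-\sigma C-W.$$

This proves (i). It also shows that both expressions in (iii) are at most $2(\mu+600\varepsilon)<\frac14$.

The matrix $E^{-1/2}AE^{-1/2}-\mu I$ has absolute row and column sums at most $1848\sqrt\varepsilon<\frac1{32}$. Its spectral norm is therefore less than $\frac1{32}$, which proves the first assertion of (ii). The other two are immediate. □

The next lemma is the source of condition (c). If a step is very long for some coordinate, that coordinate must be nearly in equilibrium.

**Lemma 4.** *Consider a step satisfying* (4) *and* (5) *with $\varphi\le2^{16}(N+1)$, and a coordinate $i$ with $\rho/Q_i\ge2^{-14}\eta K$.*

(i) *If $g_i\le-\gamma$, then $z_i=h_i$. In particular, this cannot happen when $h_i=\infty$.*

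(ii) *If $g_i\ge\gamma$, then $z_i=0$. If also $u_i\le2$, then $u_i^+=0$.*

*Proof.* From (5), $\psi\le\varphi$, and $N+1\le2^{3n}$ we get

$$d_i^2\le2\varphi\,Q_i/\rho\le2^{43-496n}<2^{-4-448n}=\gamma^2.$$

The assertions about $z_i$ follow from (6). The last assertion follows from $\rho\gamma/Q_i\ge2^{275n-28}>2$. □

## 5. The Lower Bound for Complementarity Problems and Quadratic Programs

**Theorem 2.** *For every $n\ge1$ there are two problems* (2) *of order $l=14n+2$, one symmetric and one nonsymmetric, with the following properties. In each, $M$ is positive definite, and the entries of $M$ and $q$ are integers of $O(n^2)$ bits. Let $u^*$ be the solution, and let $Q=I$. Then*

$$\|u^{(k)}-u^*\|_2\ge0.99\,\|u^{(0)}-u^*\|_2\qquad(0\le k\le2^n) \tag{15}$$

*holds*

(i) *in the symmetric problem, for every run from $u^{(0)}=0$ whose steps are of type 1;*

(ii) *in the nonsymmetric problem, for every run from $u^{(0)}=0$.*

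*The same conclusions hold for all starting points in a set with nonempty interior.*

On the orthant, a suitable $G$ can make $v$ arbitrarily large, and a long step can carry coordinates of $u$ far beyond 1. We therefore represent each gate by two variables whose sum is tied to 1 by a large penalty. The method may violate this tie, but we shall see that it cannot raise a gate while doing so.

*Proof.* Take $\sigma=1$ for (i) and $\sigma=-1$ for (ii). Put

$$\mu=\tfrac1{16},\qquad\theta=2^{-16},\qquad\omega=K^{-N-1},\qquad\Lambda=\omega^{-2}.$$

We first work with variables $u=(a,a')\in R_+^{N+1}\times R_+^{N+1}$ and the data

$$M=\begin{pmatrix}\Lambda I+A&\Lambda I\\ \Lambda I&\Lambda I\end{pmatrix},\qquad q=\begin{pmatrix}-\Lambda\mathbf 1-Eb\\-\Lambda\mathbf 1\end{pmatrix}.$$

The metric $Q$ has the entry $K^{-i}$ for $a_i$ and the entry $\theta K^{-i}$ for $a_i'$. Since $u^TMu=\Lambda\|a+a'\|_2^2+a^TAa$, the matrix $M$ is positive definite. It is symmetric when $\sigma=1$.

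The transformation (7) with $T=Q^{-1/2}$ and $\alpha=16\varepsilon^{-N}$ turns the metric into $I$ and the data into integers of $O(n^2)$ bits. It is thus enough to prove (15) for the data above, in the norm $\|\cdot\|_Q$.

*Step 1: the solution and the starting points.* Let $a^*=\mathbf 1-(\Lambda I+A)^{-1}f(\mathbf 1)$. Then

$$\Lambda(a^*-\mathbf 1)+f(a^*)=0,\qquad \|a^*-\mathbf 1\|_\infty\le\frac{2^{12}}{\Lambda-2^{11}}\le\theta.$$

Since $t_i(\mathbf 1)\ge1$, Lemma 3 gives $\varepsilon^{-i}f_i(a^*)\le-\frac34+2^{11}\theta<0$. Hence $a^*>\mathbf 1$, and $u^*=(a^*,0)$ solves (2).

We allow any starting point with $0\le a\le\theta a'$ and $a'\le\mathbf 1$. This set contains the origin and has nonempty interior. On it,

$$\|u^{(0)}-u^*\|_Q^2\le\big((1+\theta)^2+\theta\big)\sum_{i=0}^NK^{-i}<1.001. \tag{16}$$

*Step 2: the state of the network.* For a given step write $v=(\bar a,\bar a')$, and put

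$$r=a+a'-\mathbf 1,\qquad s=(a-\bar a)+(a'-\bar a'),$$

$$\lambda=\Lambda(r+s),\qquad\tilde p=p(a,\bar a).$$

Direct calculation gives

$$w=(\Lambda r+f(a),\ \Lambda r),\qquad g=(\lambda+\tilde p,\ \lambda),\qquad\varphi=\Lambda r^Ts+(a-\bar a)^Tf(a). \tag{17}$$

We mark the components in the second block of $w,g,d,e,z$ by primes.

Let $\Pi$ be the projection of $R$ onto $[0,1]$. With each iterate we associate the vector

$$x_i=\Pi(a_i-\theta a_i').$$

Then $x^{(0)}=0$. By (4),

$$a_i^+=\big(a_i-\rho K^i(\lambda_i+\tilde p_i)\big)_+,\qquad\theta a_i'^{+}=\big(\theta a_i'-\rho K^i\lambda_i\big)_+.$$

Since $\xi_+-\xi'_+\le(\xi-\xi')_+$ for real $\xi,\xi'$, it follows that

$$x_i^+\le\Pi\big(a_i-\theta a_i'-\rho K^i\tilde p_i\big).$$

The penalty term $\lambda$ has canceled. In particular, if the step raises gate $j$, then

$$-\rho K^j\tilde p_j>\eta. \tag{18}$$

In Steps 3 and 4 we consider such a step.

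*Step 3: the ties hold at a raising step.* We prove that

$$\|r\|_\infty\le\omega,\qquad\|s\|_\infty\le\omega. \tag{19}$$

Let $D=\max\{1,\|r\|_\infty,\|s\|_\infty\}$. The vectors $a,a',\bar a,\bar a'$ are nonnegative, with $a+a'=\mathbf 1+r$ and $\bar a+\bar a'=\mathbf 1+r-s$. Hence $\|a\|_\infty\le2D$ and $\|a-\bar a\|_\infty\le3D$. By Lemma 3(i),

$$\|f(a)\|_\infty\le2^{14}D,\qquad\|\tilde p\|_\infty\le2^{14}D. \tag{20}$$

All entries of $Q$ are at most 1. Lemma 1 and (16) therefore give $\rho\|d\|_\infty\le4$. Together with (18) and (20), this yields

$$\|d\|_\infty\le2^{16}K^ND/\eta. \tag{21}$$

Next we claim that

$$|\lambda_i|\le2\|d\|_\infty+2^{14}D. \tag{22}$$

By (6), $d\le g$, with equality at every positive coordinate of $z$. There are three cases.

- If $\lambda_i\le0$, then $d_i'\le g_i'=\lambda_i$, and (22) holds.
- If $z_i>0$ or $z_i'>0$, then $d_i=\lambda_i+\tilde p_i$ or $d_i'=\lambda_i$, and (22) follows from (20).
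- Let $\lambda_i>0$ and $z_i=z_i'=0$. A step of type 1 would have $r_i=-1$ and $s_i\le0$, contrary to $\lambda_i>0$. So the step is of type 2. Then $s_i=1+r_i$ and $e_i'=a_i'\ge0$, and $d=(G+M^T)e$ gives $d_i'\ge\Lambda s_i\ge\lambda_i/2$.

This proves (22).

If $\Lambda|r_i|>2^{14}D$, then $w_i$ and $w_i'$ both have the sign of $r_i$. By (3), $r_is_i\ge0$, and so $|\lambda_i|=\Lambda(|r_i|+|s_i|)$. Otherwise $\Lambda|s_i|\le|\lambda_i|+2^{14}D$. In both cases, by (21) and (22),

$$\Lambda\max\{|r_i|,|s_i|\}\le|\lambda_i|+2^{14}D\le2^{18}K^ND/\eta\le K^{N+1}D.$$

Thus $\|r\|_\infty$ and $\|s\|_\infty$ are at most $\omega D$. Since $\omega<1$, this forces $D=1$ and proves (19).

*Step 4: the vectors $x^{(k)}$ form a trajectory.* Put $\bar x_i=\Pi(\bar a_i)$ and $y=x+\sigma(x-\bar x)$. Take $\zeta=x$ for a step of type 1. A step of type 2 is allowed only when $\sigma=-1$, and then we take $\zeta=y=\bar x$.

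By (19), $\|x-a\|_\infty\le2\theta$ and $\|\bar x-\bar a\|_\infty\le\theta$. Since $2^{11}\cdot5\theta<\frac14$, Lemma 3 gives

$$|\varepsilon^{-i}f_i(a)+t_i(x)|\le\tfrac12,\qquad|\varepsilon^{-i}\tilde p_i+t_i(y)|\le\tfrac12. \tag{23}$$

Condition (a) follows from (18) and (23).

To prove (b), let $t_i(x)\le-1$. Then $w_i>w_i'$ by (17) and (23). If $a_i-\bar a_i<-\omega$, then $a_i'-\bar a_i'>0$ by (19), and (3) gives the contradiction $w_i<0<w_i'$. Hence $\bar a_i\le a_i+\omega$, and

$$\bar x_i\le x_i+3\theta+\omega\le x_i+\delta.$$

The case $t_i(x)\ge1$ follows by reversing the signs.

To prove (c), let $i>j$. By (17), (19), and (20) with $D=1$,

$$\varphi\le(N+1)(1+3\cdot2^{14})\le2^{16}(N+1).$$

By (18) and (20), $\rho K^i\ge K\rho K^j>2^{-14}\eta K$. Lemma 4 therefore applies to both coordinates $a_i$ and $a_i'$. In particular, $g_i>-\gamma$ and $g_i'>-\gamma$.

If $t_i(y)\le-1$, then $g_i-g_i'=\tilde p_i\ge2\gamma$ by (23), so $g_i>\gamma$. Lemma 4 gives $z_i=0$ and $a_i^+=0$. Hence $\zeta_i=0$ and $x_i^+=0$.

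If $t_i(y)\ge1$, then in the same way $g_i'>\gamma$, so $z_i'=0$. By (19), $z_i\ge1-2\omega$, and hence $1-\delta\le\zeta_i\le1$. This proves (c).

*Step 5: the distance to the solution.* By Theorem 1, the iterate $u^{(k)}$ satisfies $a_0-\theta a_0'\le\delta$ for $k\le2^n$. By the Cauchy–Schwarz inequality,

$$1-\delta\le(a_0^*-a_0)+\theta a_0'\le\sqrt{1+\theta}\;\|u^{(k)}-u^*\|_Q.$$

Thus $\|u^{(k)}-u^*\|_Q>0.999$, and (15) follows from (16). □

The matrices in Theorem 2 have $O(n)$ nonzero entries. The input length is therefore $\mathcal L=O(n^3)$, and the lower bound is at least $2^{c\mathcal L^{1/3}}$ for a constant $c>0$.

## 6. Relationship to Other Lower Bounds

Ill-conditioning shows that a projection method with a prescribed rule need not be polynomial; see Goffin [5] for the relaxation method. It does not by itself give a bound for all scalings. For example, suppose that there are no constraints and $M$ is positive diagonal. The step of [7] with $G=\alpha M^2$ and $Q=I$ then tends to the solution as $\alpha\to0$, whatever the condition number of $M$. Work on optimal diagonal preconditioning, such as [15], concerns the best fixed scaling, whereas Theorem 2 must exclude every sequence of scalings.

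Lower bounds for first-order oracles, such as [13], apply to large classes of methods. For affine problems they cannot exceed the order of the dimension, since $l$ matrix-vector products determine $M$. Theorem 2 concerns a narrower class, but it gives the method all the data and is exponential in $l$.

The examples of Klee and Minty [9] and Murty [11] are exponential for particular pivoting methods. Closer in spirit is the bound of Allamigeon, Benchimol, Gaubert, and Joswig [1], which holds for all step choices within a neighborhood of the central path. Their examples need coefficients of exponential length, as the methods concerned are polynomial. We know of no earlier superpolynomial bound for the projection and contraction method that holds for all variable scalings.

Two ideas in Sections 3 and 4 come from other fields. The repeated switching in (9) is what circuit designers call a dynamic hazard. Rapidly decreasing weights are a known way to build counters into symmetric networks; see Haken and Luby [6] and, in continuous time, Šíma and Orponen [17]. Those constructions follow a prescribed dynamics. Here the count has to survive an arbitrary predictor $\bar x$, arbitrary decreases of the gates, and large excursions in the orthant.

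## 7. An Extension to Arbitrary Fixed Metrics

The example of Section 5 uses a particular ordering of the scales of the variables, and another metric $Q$ could reverse that ordering. We now place many overlapping copies of the network in one matrix, so that every $Q$ leaves some copy in the required order.

The next lemma uses the probabilistic argument for ordered subgraphs of Nešetřil and Rödl [12] and Rödl and Winkler [16]. Let $m=N+1$, and choose a prime $R$ with $6m^2\le R\le12m^2$. Consider the $l=R^2$ points and the $l$ nonvertical lines of the affine plane over the field with $R$ elements. Each line has $R$ points, and two points lie on at most one line.

**Lemma 5.** *One can label the points of each line by numbers in $\{0,\dots,N\}$, separately for each line, so that the following holds. For every linear order of the $l$ points, some line contains points $\pi_0,\dots,\pi_N$, in this order, whose labels on that line are $0,\dots,N$.*

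*Proof.* Choose all labels independently and uniformly. Fix an order and a line. Scan the points of the line in order, waiting for the label 0, then for the label 1, and so on cyclically. The number $X$ of successes is binomial with parameters $R$ and $1/m$. The line has the required points if $X\ge m$. By Markov's inequality applied to $2^{-X}$,

$$\Pr(X<m)\le2^m\Big(1-\frac1{2m}\Big)^R\le\big(2\exp(-3)\big)^m<10^{-m}<\frac1l.$$

The last inequality holds because $l\le144m^4$ and $m\ge8$. By independence, all lines fail with probability less than $l^{-l}$. There are only $l!\le l^l$ orders, so some labeling works for all of them. □

**Theorem 3.** *For every $n\ge1$ there is a skew-symmetric matrix $M$ of order $l\le144(7n+1)^4$ with the following property. For every positive diagonal $Q$ there are a vector $q$ and a bounded box $\Omega$ such that* (1) *has a unique solution $u^*$, and every run from $u^{(0)}=0$ with metric $Q$ satisfies*

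$$\|u^{(k)}-u^*\|\ge0.99\,\|u^{(0)}-u^*\|\qquad(0\le k\le2^n),$$

*both in the Euclidean norm and in the norm $\|\cdot\|_Q$. The entries of $M$, $q$, and $h$ are rational numbers of $O(n^2)$ bits, uniformly in $Q$.*

*Proof.* Take $\sigma=-1$ and $\mu=0$, so that $A$ is skew-symmetric. Index the variables by the points of the plane. If distinct points $\pi,\pi'$ lie on a nonvertical line and have labels $i,i'$ on it, put

$$M_{\pi\pi'}=K^{(i+i')/2}A_{ii'}.$$

All other entries are zero. Then $M$ is skew-symmetric, so $g=Mv+q$ at every step.

Given $Q$, order the points by nonincreasing $Q_\pi$, and take $\pi_0,\dots,\pi_N$ from Lemma 5. For these points put

$$h_{\pi_i}=K^{-i/2},\qquad q_{\pi_i}=-K^{i/2}\varepsilon^ib_i.$$

For every other point put $h_\pi=1$ and $q_\pi=2^{12}K^Nl$. At such a point, $(Mu'+q)_\pi>0$ for all $u'\in\Omega$. Hence $u_\pi=v_\pi=0$ throughout the run, and $u_\pi=0$ at every solution.

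Apply (7) with $T=\operatorname{diag}(h)$ and $\alpha=1$. The box becomes the unit cube, and the principal submatrix on $\pi_0,\dots,\pi_N$ becomes $A$. Let $x$ and $\bar x$ be the restrictions of the transformed $u$ and $v$ to these coordinates. The restrictions of $w$ and $g$ are then $f(x)$ and $p=p(x,\bar x)$. The metric on these coordinates is $\hat Q_i=K^{-i}Q_{\pi_i}$, and so

$$\hat Q_i\le K^{-(i-j)}\hat Q_j\qquad(i>j). \tag{24}$$

We check that the vectors $x^{(k)}$ form a trajectory. Here $y=\bar x$, and we take for $\zeta$ the restriction of $z$.

If a step raises gate $j$, then $-\rho p_j/\hat Q_j>\eta$. By Lemma 3(iii), this gives (a). Condition (b) follows from Lemma 3(iii) and (3).

For (c), note that $\|p\|_\infty\le2^{14}$ and $\varphi\le2^{16}(N+1)$ by Lemma 3(i). By (24), $\rho/\hat Q_i\ge2^{-14}\eta K$ for every $i>j$, so Lemma 4 applies. If $t_i(y)\ge1$, then $p_i\le-\gamma$, and $\zeta_i=1$. If $t_i(y)\le-1$, then $p_i\ge\gamma$, and $\zeta_i=x_i^+=0$. This proves (c).

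If $x_0=\dots=x_{i-1}=1$, then $t_i(x)\ge1$ and $f_i(x)<0$. By induction on $i$, the unique solution has $x=\mathbf 1$.

Theorem 1 now gives $|u^{(k)}_{\pi_0}-u^*_{\pi_0}|\ge1-\delta$ for $k\le2^n$. On the other hand, in the original variables,

$$\|u^*\|_2^2=\sum_{i=0}^NK^{-i}<1.001,\qquad\|u^*\|_Q^2<1.001\,Q_{\pi_0}.$$

The assertion follows in both norms. □

## 8. Conclusions

No rule for the scaling matrices $G_k$ makes the scaled projection and contraction method of [7], with $Q=I$, a polynomial algorithm. This is so even for strictly convex quadratic programs whose only constraints are $u\ge0$. For nonsymmetric problems, the later step size of [8] does not help when used with the same search direction. For box constraints, a fixed diagonal metric chosen from $M$ alone still leaves a worst case of at least $2^{c\,l^{1/4}}$ iterations, for a constant $c>0$.

Our proofs do not cover a metric chosen with knowledge of $q$ and $\Omega$, a metric that changes with $k$, or other search directions. They also leave open the case of linear programs, where $M$ is skew-symmetric and $\Omega$ is a cone.

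## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M. (2018), Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry, 2:140–178.
2. Cai, X., Gu, G., He, B. (2014), On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Computational Optimization and Applications, 57:339–363.
3. Chen, C., Fu, X., He, B., Yuan, X. (2015), On the iteration complexity of some projection methods for monotone linear variational inequalities, Preprint, Optimization Online.
4. Chubanov, S. (2015), A polynomial projection algorithm for linear feasibility problems, Mathematical Programming, 153:687–713.
5. Goffin, J.-L. (1982), On the non-polynomiality of the relaxation method for systems of linear inequalities, Mathematical Programming, 22:93–103.
6. Haken, A., Luby, M. (1988), Steepest descent can take exponential time for symmetric connection networks, Complex Systems, 2:191–196.
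7. He, B. (1992), A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming, Applied Mathematics and Optimization, 25:247–262.
8. He, B. (1994), A new method for a class of linear variational inequalities, Mathematical Programming, 66:137–144.
9. Klee, V., Minty, G. J. (1972), How good is the simplex algorithm? In: Inequalities III (O. Shisha, ed.), pp. 159–175. Academic Press, New York.
10. Kojima, M., Mizuno, S., Yoshise, A. (1989), A polynomial-time algorithm for a class of linear complementarity problems, Mathematical Programming, 44:1–26.
11. Murty, K. G. (1978), Computational complexity of complementary pivot methods, Mathematical Programming Study, 7:61–73.
12. Nešetřil, J., Rödl, V. (1978), On a probabilistic graph-theoretical method, Proceedings of the American Mathematical Society, 72:417–421.
13. Ouyang, Y., Xu, Y. (2021), Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Mathematical Programming, 185:1–35.
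14. Peña, J., Soheili, N. (2015), Solving conic systems via projection and rescaling, arXiv:1512.06154.
15. Qu, Z., Gao, W., Hinder, O., Ye, Y., Zhou, Z. (2022), Optimal diagonal preconditioning, arXiv:2209.00809.
16. Rödl, V., Winkler, P. (1989), A Ramsey-type theorem for orderings of a graph, SIAM Journal on Discrete Mathematics, 2:402–406.
17. Šíma, J., Orponen, P. (2003), Exponential transients in continuous-time Liapunov systems, Theoretical Computer Science, 306:353–372.
18. Solodov, M. V., Tseng, P. (1996), Modified projection-type methods for monotone variational inequalities, SIAM Journal on Control and Optimization, 34:1814–1830.
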